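# Shadowing of weak discrete gradient methods by exact accelerated gradient flows in higher dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

At the step sizes that produce acceleration, optimization methods need not follow their ordinary differential equation (ODE) models. We prove that they do follow them once the objective is extended to more variables. Consider an accelerated gradient flow with bounded, Lipschitz, nonnegative damping on a bounded time interval. Every run of an associated weak discrete gradient (wDG) method with step $h$ stays within $O(h^{1/3})$ of an exact solution of the same ODE for a convex extension of the objective. The extension depends on the run. The error, relative to the initial energy, is independent of the dimension and of the smoothness constant. The result covers Nesterov's method, FISTA and implicit wDG methods, and it is false without the additional variables. With a small quadratic perturbation of the objective, it also preserves strong convexity and covers flows with memory. Consequently, dimension-free worst-case bounds for the ODE over all initial data pass to these methods, without any Lyapunov function. The worst cases of the methods in energy, distance and locally averaged function value converge to those of the ODE.

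**Keywords** Convex optimization · Discrete gradient · Shadowing · Backward error analysis

## 1 Introduction

We study momentum methods for the problem

$$\min_{x\in\mathbb R^d} f(x),$$

where $f$ is closed, proper and convex, with a minimizer $x^\star$ and minimum $f^\star$. Their usual continuous-time model is

$$\ddot x+a(t)\dot x+\nabla f(x)=0. \tag{1}$$

The choices $a=3/t$ and $a=2\sqrt\mu$ correspond to Nesterov's accelerated gradient method (NAG) for convex and $\mu$-strongly convex functions [1, 3].

The model is derived by letting the time step $h$ tend to zero with $f$ fixed. Acceleration, however, requires $h\asymp1/\sqrt L$ for $L$-smooth functions, and such a step does not resolve the fast motions of (1). The weak discrete gradient (wDG) framework of Ushiyama, Sato and Matsuo [2] avoids this difficulty by reproducing a given Lyapunov proof in discrete time. Their experiments [1] found that wDG methods can oscillate much less than the ODE. They also found that different methods converge at nearly equal speeds, and that one method without a known rate is unusually fast. These observations lead to three issues.

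1. **Relation between the trajectories of methods and of ODEs.** Is a wDG method close to an exact solution of (1), uniformly in $L$? We prove that it is, on bounded intervals where the damping is regular, provided that $f$ is extended convexly to more variables. The energy removed by the method is stored in small oscillations of the new variables.
2. **Transfer of guarantees without Lyapunov functions.** Does a better analysis of the ODE always improve the guarantee for the method? We prove that it does, up to $O(h^{1/3})$, for the dimension-free worst-case bounds specified in Sect. 4. It does not matter how the bound was proved.
3. **Comparison of explicit, implicit and proximal methods.** For the same criteria, we prove that their worst cases have a common limit as $h\to0$, namely the worst case of the ODE. The objective may become stiffer as $h$ decreases, and may be nonsmooth.

Issue 1 is treated in Sect. 3, and Issues 2 and 3 in Sect. 4.

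We now describe the closest earlier work. Orvieto and Lucchi [4] apply shadowing to optimization under contraction or hyperbolicity assumptions. França, Jordan and Vidal [5] use backward error analysis for symplectic methods, with constants depending on the regularity of $f$. For general convex objectives, NAG can be exponentially sensitive to its initial point [6]. Nonsmooth limits of inertial dynamics involve impacts; see [7], and [8] for FISTA.

Worst-case analysis by performance estimation [9, 10] has continuous-time versions [11, 12], and continuous and discrete Lyapunov certificates are compared in [13]. For stationary methods on smooth strongly convex functions, trajectories made of rotations give counterexamples and sharp rate bounds [14–16]. To our knowledge, none of these works realizes a general numerical run by an exact solution of the ODE.

Our proof borrows two ideas. Absorbing a prescribed excess of speed in a small spiral goes back to Nash [17]. Representing dissipation through hidden oscillators is classical in statistical mechanics [18]. Tao [19] embeds flows in potential wells, but without convexity, which is the main constraint here.

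Throughout, "smooth" applied to an objective means that its gradient is Lipschitz, and $0$-strongly convex means convex.

## 2 Preliminary: weak discrete gradient and convex interpolation

**Definition 1** (Weak discrete gradient [2]) A map $\overline\nabla f$ is a wDG of $f$ with parameters $(\alpha,\beta,\gamma)$, where $\alpha\ge0$ and $\beta+\gamma\ge0$, if $\overline\nabla f(x,x)=\nabla f(x)$ and

$$f(y)-f(x)\le\langle\overline\nabla f(y,z),y-x\rangle+\alpha\|y-z\|^2-\beta\|z-x\|^2-\gamma\|y-x\|^2$$

for all $x,y,z$. For nonsmooth $f$, gradients are replaced by subgradients.

We use wDGs with $\beta,\gamma\ge0$. These include the explicit gradient $\nabla f(z)$, with $\alpha=L/2$, and the implicit gradient $\nabla f(y)$, with $\alpha=0$. They also include the midpoint gradient, the average vector field, and sums of these for composite objectives [1, 2].

We need one external result.

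**Proposition 1** ([20]; for finite sets, [10]) *Let $(Z_i,F_i,G_i)$ be any family in $\mathbb R^n\times\mathbb R\times\mathbb R^n$. Suppose that, for some $L>0$ and all $i,j$,*

$$F_i-F_j-\langle G_j,Z_i-Z_j\rangle\ge\frac1{2L}\|G_i-G_j\|^2.$$

*Then there is a smooth convex $F$ on $\mathbb R^n$ with $F(Z_i)=F_i$ and $\nabla F(Z_i)=G_i$ for all $i$.*

## 3 Shadowing of wDG schemes

### 3.1 Target flows and methods

We allow a linear memory term in (1):

$$\ddot X+a(t)\dot X+\partial F(X)\ni\mathcal R[X](t),\qquad 0\le t\le T, \tag{2}$$

$$\mathcal R[X](t)=p(t)\bigl(X(t)-X(0)\bigr)+\int_0^tq(t,t')\bigl(X(t')-X(0)\bigr)\,dt'.$$

The coefficients are scalar, so (2) makes sense in every dimension. By a solution we mean a $C^2$ curve satisfying (2) at every time. We fix $\Lambda\ge1$ and assume the following.

**(A)** We have $\Lambda^{-1}\le T\le\Lambda$ and $a\ge0$. The functions $a,p,q$ are $\Lambda$-Lipschitz and bounded in absolute value by $\Lambda$.

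Let $h=T/N$ and $t_k=kh$. Write $x_h$ for the piecewise linear curve with $x_h(t_k)=x^{(k)}$, and put $r^{(k)}=\mathcal R[x_h](t_k)$.

**Definition 2** (wDG run) A sequence $x^{(-1)},\dots,x^{(N)}$ with $f(x^{(0)})<\infty$ is a *wDG run* if there are vectors $g^{(k)}$ such that

$$x^{(k+1)}=x^{(k)}+b_k(x^{(k)}-x^{(k-1)})+s_k(r^{(k)}-g^{(k)}), \tag{3}$$

$$f(x^{(k+1)})-f(x)\le\langle g^{(k)},x^{(k+1)}-x\rangle+\frac{s_k}2\|g^{(k)}\|^2+\Lambda\|x^{(k)}-x^{(k-1)}\|^2 \tag{4}$$

for all $x$, with coefficients satisfying

$$|b_k-1+ha(t_k)|\le\Lambda h^2,\qquad|s_k-h^2|\le\Lambda h^3,\qquad|s_{k+1}-s_k|\le\Lambda h^4. \tag{5}$$

Its energy is

$$E^{(k)}=f(x^{(k)})-f^\star+\frac{\|x^{(k)}-x^{(k-1)}\|^2}{2h^2}.$$

Write (3) as $x^{(k+1)}=z^{(k)}-s_kg^{(k)}$. If $g^{(k)}=\overline\nabla f(x^{(k+1)},z^{(k)})$ and $2\alpha s_k\le1$, then (4) holds, even without its last term. The following methods therefore produce wDG runs, with $\mathcal R=0$.

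- **NAG and FISTA** with step size $s_k=h^2\le1/L$ and any momentum satisfying (5).
- **The strongly convex wDG scheme** [1, Eq. (6)]. Put $\omega=\sqrt{2(\beta+\gamma)}\,h$. Eliminating its auxiliary variable gives
$$b_k=\frac1{1+2\omega},\qquad s_k=\frac{h^2}{1+2\omega+2\beta h^2}.$$
The condition $2\alpha s_k\le1$ is exactly the step size restriction in [1, Proposition 3].
- **The convex wDG scheme** [1, Eq. (5)], for which
$$b_k=\frac{(2k+1)(k-1)^2}{(2k-1)(k+1)^2},\qquad s_k=h^2\Bigl(\frac{2k+1}{2k+2}\Bigr)^2.$$
Here $a=3/t$, so we consider time intervals starting at a positive time.

### 3.2 Main theorems

A convex function $F$ on $\mathbb R^d\times\mathbb R^n$ is called a *convex extension* of $f$ if

$$F(x,0)=f(x)\le F(x,\xi)\qquad\text{for all }x,\xi.$$

In particular, $(x^\star,0)$ minimizes $F$. The energy of a solution of (2) is

$$\mathcal E(t)=F(X(t))-\min F+\tfrac12\|\dot X(t)\|^2.$$

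**Theorem 1** (Convex case) *There are $C,h_0>0$, depending only on $\Lambda$, with the following property. Assume (A), $\mathcal R=0$ and $h\le h_0$. Given a wDG run, put $\delta=h^{1/3}$ and $M=E^{(0)}$. Then there are a finite-dimensional convex extension $F$ of $f$ and a solution $X$ of (2) for $F$ such that the following hold.*

1. *For all $t\in[0,T]$, $\ \|X(t)-(x_h(t),0)\|\le C\delta\sqrt M$.*
2. *We have $\mathcal E(0)\le E^{(0)}+C\delta M$, and $E^{(k)}\le\mathcal E(t_k)+C\delta M$ for $0\le k\le N$.*
3. *We have $0\le F(X(t))-\bar f(t)\le C\delta M$. Here $\bar f(t)$ is a convex combination of the values $f(x^{(j)})$ with $|t_j-t|\le C\delta$, whose weights depend only on the coefficients of the flow and the scheme.*
4. *If $f$ is smooth, so is $F$. In all cases, $X$ also solves (2) for a smooth convex $\widetilde F$ that equals $F$ along $X$ and attains its minimum $f^\star$ at $(x^\star,0)$.*

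**Theorem 2** (Strongly convex case and flows with memory) *Assume (A), allow any $\mathcal R$, and let $f$ be $\mu$-strongly convex with $0\le\mu\le\Lambda$. Then Theorem 1 holds with*

$$M=E^{(0)}+\|x^{(0)}-x^\star\|^2$$

*and with $F$ a convex extension of $f+C_2\delta\|\cdot-x^\star\|^2$, for some $0\le C_2\le C$. Both $F$ and $\widetilde F$ are $\mu$-strongly convex.*

The proofs are in Appendix A. They use two groups of hidden variables. The first holds slightly time-shifted copies of the smoothed run, which spreads a sudden loss of energy over many steps. The second carries a small, fast oscillation that absorbs this energy. The force confining the oscillation supplies the slack needed for convexity.

### 3.3 Necessity of the additional variables

In the original dimension, no modification of the objective within differentiable convex functions can give such a result.

**Proposition 2** *Let $d=1$, $a=0$, $\mathcal R=0$, $T=2$ and $1/h\in\mathbb N$. There is a run of NAG with $h^2L=1$ and $E^{(0)}=1/2$ such that every solution of (1), for every differentiable convex objective on $\mathbb R$, satisfies $\max_t|X(t)-x_h(t)|>1/200$.*

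*Proof* Take $f(x)=\max\{x,0\}^2/(2h^2)$, $b_k=1$, $s_k=h^2$, $x^{(0)}=-1$ and $x^{(-1)}=-1-h$. Direct substitution gives $x_h(t)=\min\{t-1,0\}$.

Suppose that a solution $X$ for an objective $\hat f$ stays within $\varepsilon=1/200$ of this curve. By the mean value theorem, there are $t'\in(0,1/2)$ and $t''\in(1,3/2)$ with $\dot X(t')\ge1-4\varepsilon$ and $|\dot X(t'')|\le4\varepsilon$. If $t\ge1$ and $|\dot X(t)|\le1/2$, convexity and conservation of energy give

$$-\ddot X(t)=\hat f'(X(t))\ge\frac{\hat f(X(t))-\hat f(X(t'))}{X(t)-X(t')}\ge\frac{(1-4\varepsilon)^2-1/4}{2(1+2\varepsilon)}>\frac13.$$

Hence $\dot X(t)\le4\varepsilon-(t-t'')/3$ on $[t'',2]$. It follows that

$$X(t''+1/2)-X(t'')\le2\varepsilon-1/24<-2\varepsilon,$$

which contradicts $|X|\le\varepsilon$ on $[1,2]$. ∎

## 4 Transfer of convergence guarantees

### 4.1 Worst cases on a finite interval

Fix a flow satisfying (A), a modulus $\mu\in[0,\Lambda]$, and weights $\lambda_1,\lambda_2,\lambda_3\in[0,1]$. Define

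$$W=\sup\frac{\lambda_1\mathcal E(T)+\lambda_2\|X(T)-X^\star\|^2+\lambda_3(F(X(T))-\min F)}{\mathcal E(0)+\|X(0)-X^\star\|^2}.$$

The supremum is over all dimensions, smooth $\mu$-strongly convex $F$, minimizers $X^\star$, and solutions with nonzero denominator. For a set $\mathcal S_h$ of wDG runs on $\mu$-strongly convex objectives, define likewise

$$W_h=\sup_{\mathcal S_h}\frac{\lambda_1E^{(N)}+\lambda_2\|x^{(N)}-x^\star\|^2+\lambda_3(\bar f(T)-f^\star)}{E^{(0)}+\|x^{(0)}-x^\star\|^2}.$$

**Theorem 3** (Equality of worst cases) *For $h\le h_0$,*

$$W_h\le W+Ch^{1/3},$$

*where $C$ and $h_0$ depend only on $\Lambda$. Suppose also that, for each smooth $\mu$-strongly convex $F$ with a minimizer and each $(x_0,v_0)$, the set $\mathcal S_h$ contains a run for $F$ with $x^{(0)}=x_0$ and $x^{(-1)}=x_0-hv_0$ whenever $h$ is small enough. Then $W_h\to W$ as $h\to0$.*

For example, $\mathcal S_h$ may consist of all runs of NAG with $L\le h^{-2}$. It may also consist of all runs of FISTA under the same restriction, or all runs of the fully implicit method.

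*Proof* Apply Theorem 2 to a run, scaled so that $M=1$, and use the objective $\widetilde F$. The continuous denominator is at most $1+O(\delta)$. The discrete numerator is at most the continuous one plus $O(\delta)$. Since $W$ is bounded in terms of $\Lambda$ by Gronwall's inequality, the first claim follows.

For the converse, fix an $L$-smooth $F$ and a solution $X$, and take the runs with $(x_0,v_0)=(X(0),\dot X(0))$. By (4), $g^{(k)}$ is the slope of an affine minorant of $F$. Let $e_k$ be its gap at $x^{(k)}$. Estimate (A7) below bounds $\sum_ke_k$ uniformly in $h$. Smoothness gives $\|g^{(k)}-\nabla F(x^{(k)})\|^2\le2Le_k$, so

$$h\sum_k\|g^{(k)}-\nabla F(x^{(k)})\|=O(\sqrt{Lh})\to0.$$

In the variables $x^{(k)}$ and $(x^{(k)}-x^{(k-1)})/h$, the recursion (3) is therefore an Euler scheme for (2), with perturbations whose sum tends to zero. By Gronwall's inequality, these variables converge uniformly to $X$ and $\dot X$. Thus $\liminf W_h\ge W$. ∎

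### 4.2 Linear rates

**Theorem 4** (Transfer of linear rates) *Let $\mathcal R=0$ and $\mu>0$, and let $a\ge0$ be bounded and Lipschitz on $[0,\infty)$. Suppose that, for some $K,\rho>0$,*

$$\mathcal E(t)\le Ke^{-\rho(t-t')}\mathcal E(t')\qquad(t\ge t'\ge0)$$

*for all solutions of (1) with smooth $\mu$-strongly convex objectives, in all dimensions. Let $0<\rho'<\rho$. For sufficiently small $h$, every infinite wDG run on a $\mu$-strongly convex $f$ satisfies*

$$E^{(k)}\le K'e^{-\rho'kh}E^{(0)}\qquad(k\ge0).$$

*Neither $K'$ nor the threshold on $h$ depends on $f$ or $d$.*

*Proof* Choose $T_0$ with $Ke^{-\rho T_0}\le\frac12e^{-\rho'(T_0+1)}$, and let $N=\lceil T_0/h\rceil$. Enlarge $\Lambda$ if necessary and apply Theorem 2 to each block of $N$ steps. At the start of a block, $M\le(1+2/\mu)E^{(k)}$. Hence, for small $h$,

$$E^{(k+N)}\le\bigl(Ke^{-\rho T_0}+O(\delta)\bigr)E^{(k)}\le e^{-\rho'Nh}E^{(k)}.$$

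Within a block, item 2 of the theorem bounds the energy by a constant times its initial value. ∎

As an application, consider the method wDGagr_sc of [1], whose rate was left open there. Put $\omega=\sqrt\mu h$ and $D=(1+\omega)(1+2\omega)$. Eliminating its auxiliary variable gives (3) with $r^{(k)}=0$ and

$$b_k=\frac{1-\omega/D}{1+2\omega},\qquad s_k=\frac{9h^2}{4D},\qquad g^{(k)}=\nabla f(\hat z^{(k)}),\qquad\hat z^{(k)}=x^{(k)}+\frac{x^{(k)}-x^{(k-1)}}{1+2\omega}.$$

**Corollary 1** *Let $f$ be $\mu$-strongly convex with $\mu>0$, let $\varepsilon>0$, and let $\sqrt\mu h$ be sufficiently small in terms of $\varepsilon$.*

1. *The scheme [1, Eq. (6)], with $\beta,\gamma\ge0$, $2(\beta+\gamma)=\mu$ and its usual step size restriction, satisfies $E^{(k)}\le K_\varepsilon e^{-(4/3-\varepsilon)\sqrt\mu kh}E^{(0)}$.*
2. *If $f$ is $L$-smooth and $h\le1/(2\sqrt L)$, then wDGagr_sc satisfies $E^{(k)}\le K_\varepsilon e^{-(2-\varepsilon)\sqrt\mu kh}E^{(0)}$.*

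*Proof* Rescale to $\mu=1$. For $a=2$, the Lyapunov function of Moucer, Taylor and Bach [11] is

$$\mathcal V=F(X)-\min F+\tfrac12\bigl\|\dot X+\tfrac43(X-X^\star)\bigr\|^2-\tfrac49\|X-X^\star\|^2.$$

Strong convexity shows that $\dot{\mathcal V}\le-\frac43\mathcal V$ and that $\mathcal V$ is comparable to $\mathcal E$. Theorem 4 gives the first claim.

For the second, (5) holds with time step $3h/2$ and $a=2$. Put $d_k=x^{(k)}-x^{(k-1)}$. We have $\|x^{(k+1)}-\hat z^{(k)}+s_kg^{(k)}\|\le\omega\|d_k\|$ and $Ls_k\le9/16$. Young's inequality gives

$$\frac L2\|x^{(k+1)}-\hat z^{(k)}\|^2\le\frac{s_k}2\|g^{(k)}\|^2+\frac{L\omega^2}{2(1-Ls_k)}\|d_k\|^2\le\frac{s_k}2\|g^{(k)}\|^2+\|d_k\|^2.$$

The wDG inequality for the explicit gradient now implies (4), and Theorem 4 applies. ∎

For small $\sqrt\mu h$, the guarantee in [1, Proposition 3] has $1$ in place of $4/3$. For NAG itself on smooth objectives, more precise results are known [13, 15].

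## 5 Summary and discussions

### 5.1 Issue 1: trajectories

A wDG method may stop at a steep wall from which the ODE rebounds. Theorem 1 shows that both behaviors occur in the same ODE: a particle hitting a suitable convex wall in higher dimensions can transfer its energy to a small transverse oscillation. This gives an interpretation of the reduced oscillation reported in [1].

### 5.2 Issue 2: guarantees

Inequality (4) was designed to reproduce particular Lyapunov proofs. By Theorems 3 and 4, it preserves the actual worst-case bounds, up to a vanishing loss. Consistency alone does not suffice. The heavy ball method with $s_k=h^2=1/L$ and $b_k=1-2\sqrt\mu h$ satisfies (3) and (5). For small $\mu/L$, however, it fails to converge on some smooth strongly convex objective [14].

### 5.3 Issue 3: comparison of methods

Under the hypotheses of Theorem 3, explicit, implicit and proximal methods make the same worst-case progress per unit of ODE time as $h\to0$. A nonsmooth regularizer treated implicitly causes no loss in this limit. Any leading-order worst-case advantage of an implicit method must come from the longer steps that it allows on a given objective.

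## 6 Concluding remarks

We have obtained a backward error analysis for wDG methods that is uniform in the stiffness and the dimension. Its scope has limits.

The dimension and smoothness constant of the extension are not controlled, so guarantees depending on them do not transfer. The singular initial time of $a=3/t$ is excluded. Function values are controlled through the energy or a short average, rather than by a separate last-iterate comparison. We do not claim that the exponent $1/3$ is optimal. It would be interesting to shadow NAG for convex functions by a single solution for all times, with small additional energy.

## Appendix A Proofs of Theorems 1 and 2

We first remove the damping by a change of time. Put

$$P(t)=e^{-\int_0^ta},\qquad S(t)=\int_0^tP,\qquad\bar S=S(T),\qquad m(S(t))=P(t)^{-2}.$$

Then $m\ge1$, and $m'=2aP^{-3}$ is nonnegative and Lipschitz. Extend $m$ affinely beyond $\bar S$. A curve $X(t)=Z(S(t))$ solves (2) exactly when

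$$Z''\in m\bigl(\mathcal R[Z]-\partial F(Z)\bigr). \tag{A1}$$

Here primes denote derivatives in $\sigma=S(t)$, and $\mathcal R$ is expressed in the new time.

### A.1 The hidden oscillation

**Lemma 1** *Let $\varphi$ be a closed proper $\mu$-strongly convex function on a Euclidean space, with minimizer $\eta^\star$. Let $Y,G$ be curves in this space, and let $\Phi,\theta$ be real functions on $[0,\bar S]$. Suppose that $G,\Phi',\theta''$ are Lipschitz, $\theta'>0$, and*

$$Y''=m(\mathcal R[Y]-G),\qquad\theta'\theta''=m\bigl(\langle G,Y'\rangle-\Phi'\bigr). \tag{A2}$$

*Suppose also that, for some $\nu>0$, at every time and for every $\eta$,*

$$\varphi(Y)\le\Phi-\nu,\qquad\Phi+\langle G,\eta-Y\rangle+\frac\mu2\|\eta-Y\|^2\le\varphi(\eta)+\frac{\theta'^2}m-\nu. \tag{A3}$$

*Then, for all small $\varepsilon>0$, there are a finite-dimensional $\mu$-strongly convex extension $F$ of $\varphi$ and a solution $Z=(Y,\xi)$ of (A1) with*

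$$\|\xi\|\le\varepsilon,\qquad\|\xi'\|=\theta',\qquad F(Z)=\Phi+O(\varepsilon).$$

*If $\varphi$ is smooth, $F$ can be chosen smooth. In all cases, $Z$ solves (A1) for a smooth $\mu$-strongly convex $\widetilde F$ that equals $F$ along $Z$ and attains its minimum $\varphi(\eta^\star)$ at $(\eta^\star,0)$.*

*Proof* In this proof, constants may depend on the given functions, but not on $\varepsilon$. Choose an even integer $J\ge(\theta(\bar S)-\theta(0))/(\pi\varepsilon)$ and put $\omega_j=1+j/J$. In $\mathbb C^J\simeq\mathbb R^{2J}$, define

$$\Gamma(u)=J^{-1/2}\bigl(\omega_j^{-1}e^{i\omega_ju}\bigr)_{j=1}^J.$$

Then $\|\Gamma\|\le1$, $\|\Gamma'\|=1$, $\langle\Gamma,\Gamma'\rangle=0$ and $\langle\Gamma,\Gamma''\rangle=-1$. Moreover,

$$\langle\Gamma''(u),\Gamma(u+\rho)-\Gamma(u)\rangle=1-K_1(\rho),\qquad\langle\Gamma'(u),\Gamma(u+\rho)-\Gamma(u)\rangle=K_2(\rho),$$

where

$$K_1(\rho)=\frac1J\sum_j\cos\omega_j\rho,\qquad K_2(\rho)=\frac1J\sum_j\frac{\sin\omega_j\rho}{\omega_j}.$$

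Clearly $|K_2|\le1$ and $K_2(\rho)=\rho+O(\rho^2)$. Summing a geometric series gives $|K_1(\rho)|\le\pi/|\rho|$ for $0<|\rho|\le\pi J$. Pairing $j$ with $j+J/2$ in $1-K_1=(2J)^{-1}\sum_j|e^{i\omega_j\rho}-1|^2$ gives $1-K_1\ge\frac12\sin^2(\rho/4)$. Together these yield

$$1-K_1(\rho)\ge\min\{\rho^2/(8\pi^2),\,1/2\}\qquad(|\rho|\le\pi J). \tag{A4}$$

Define

$$\xi=\varepsilon\Gamma(\theta/\varepsilon),\qquad\Pi=\mathcal R[\xi]-\xi''/m,\qquad\Phi_\varepsilon(\sigma)=\Phi(\sigma)+\int_0^\sigma\langle\mathcal R[\xi],\xi'\rangle.$$

The function $\mathcal R[\xi]$ is $O(\varepsilon)$ and has Lipschitz constant $O(1)$. In particular, $\Phi_\varepsilon=\Phi+O(\varepsilon)$. Consider the quadratics

$$\Psi_\sigma(z)=\Phi_\varepsilon(\sigma)+\langle(G,\Pi)(\sigma),z-Z(\sigma)\rangle+\frac\mu2\|z-Z(\sigma)\|^2.$$

We claim that, for small $\varepsilon$ and some $c>0$,

$$\Phi_\varepsilon(\hat\sigma)-\Psi_\sigma(Z(\hat\sigma))\ge c|\hat\sigma-\sigma|^2\qquad\text{for all }\sigma,\hat\sigma. \tag{A5}$$

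Put $\rho=(\theta(\hat\sigma)-\theta(\sigma))/\varepsilon$, so that $|\rho|\le\pi J$ and $|\hat\sigma-\sigma|\asymp\varepsilon|\rho|$. Since $\xi''=\theta'^2\Gamma''/\varepsilon+\theta''\Gamma'$, the left side of (A5) equals

$$A+\frac{\theta'^2}m(1-K_1(\rho))+\frac{\theta''}m\varepsilon K_2(\rho)+O\bigl(\min\{\varepsilon,\varepsilon^2\rho^2\}\bigr).$$

The coefficients are evaluated at $\sigma$, and

$$A=\Phi(\hat\sigma)-\Phi(\sigma)-\langle G(\sigma),Y(\hat\sigma)-Y(\sigma)\rangle-\frac\mu2\|Y(\hat\sigma)-Y(\sigma)\|^2.$$

The remainder consists of $\int_\sigma^{\hat\sigma}\langle\mathcal R[\xi]-\mathcal R[\xi](\sigma),\xi'\rangle$ and $-\frac\mu2\|\xi(\hat\sigma)-\xi(\sigma)\|^2$.

By (A3), $A\ge2\nu-\theta'^2/m$. For $|\rho|\ge\rho_0$, the left side of (A5) is therefore at least $2\nu-O(1/\rho_0)-O(\varepsilon)$. Fix $\rho_0$ so large that this exceeds $\nu$ for small $\varepsilon$.

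For $|\rho|\le\rho_0$, Taylor's formula and (A2) give $A=-(\theta''/m)\varepsilon\rho+O(\varepsilon^2\rho^2)$. The terms linear in $\rho$ cancel, leaving $(\theta'^2/m)(1-K_1(\rho))+O(\varepsilon\rho^2)$. By (A4), this is at least a positive multiple of $\rho^2$ for small $\varepsilon$. This proves (A5).

Next, $\langle\Pi,\xi\rangle=\theta'^2/m+O(\varepsilon^2)$. Thus (A3) gives

$$\Psi_\sigma(\eta,0)\le\varphi(\eta)-\frac\nu2,\qquad\varphi(Y)+\frac\mu2\|\xi\|^2\le\Phi_\varepsilon-\frac\nu2. \tag{A6}$$

Consequently,

$$F(\eta,\zeta)=\max\Bigl\{\varphi(\eta)+\frac\mu2\|\zeta\|^2,\ \max_\sigma\Psi_\sigma(\eta,\zeta)\Bigr\}$$

is a $\mu$-strongly convex extension of $\varphi$. By (A5) and (A6), the maximum at $Z(\sigma)$ is attained by $\Psi_\sigma$. Hence $F(Z)=\Phi_\varepsilon$ and $(G,\Pi)\in\partial F(Z)$, which is (A1).

To obtain $\widetilde F$, take the data $(Z,\Phi_\varepsilon,(G,\Pi))$ together with $((\eta^\star,0),\varphi(\eta^\star),0)$. Subtract the values and gradients of $\frac\mu2\|\cdot\|^2$. Pairs of points on the curve satisfy the hypothesis of Proposition 1 for some finite constant, by (A5) and the Lipschitz continuity of the gradients in $\sigma$. Pairs involving the minimizer satisfy it because of the margins in (A6). Interpolate, and add the quadratic back.

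Finally, suppose that $\varphi$ is $L$-smooth. We then add all the data $((\eta,0),\varphi(\eta),(\nabla\varphi(\eta),0))$, which satisfy the hypothesis among themselves. For mixed pairs, we use the fact that a nonnegative $L$-smooth function $\psi$ satisfies $\psi\ge\|\nabla\psi\|^2/(2L)$. In one order, apply it to $\varphi-\Psi_\sigma(\cdot,0)-\nu/2$. In the other, apply it to $\varphi_0=\varphi-\frac\mu2\|\cdot\|^2$ minus its tangent plane at $\eta$, and use (A6). In both orders, the left side of the interpolation inequality is at least

$$\frac\nu2+\frac1{2L}\|\nabla\varphi_0(\eta)-w(\sigma)\|^2$$

for a bounded function $w$. The relevant difference of gradients differs from $(\nabla\varphi_0(\eta)-w(\sigma),0)$, up to sign, by a bounded vector. Proposition 1 applies again. The resulting smooth $F$ has value $\varphi(\eta)$ and zero $\zeta$-gradient at $(\eta,0)$, so it is a convex extension. ∎

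### A.2 The energy of a wDG run

We prove both theorems together. Subtract $f^\star$ from $f$. If $M=0$, the energy identity below shows that the run is stationary, and the claims are trivial. Otherwise, replace $x$ by $x/\sqrt M$ and $f$ by $f(\sqrt M\,\cdot)/M$, so that $M=1$. From now on, implicit constants depend only on $\Lambda$, and $h=\delta^3$ is small.

Put $f_k=f(x^{(k)})\ge0$, $P_0=1$, $\sigma_0=0$, and

$$P_{k+1}=b_kP_k,\qquad\sigma_{k+1}=\sigma_k+hP_{k+1},\qquad u_k=\frac{x^{(k)}-x^{(k-1)}}{hP_k},$$

$$m_k=\frac{s_k}{(hP_{k+1})^2},\qquad c_k=m_k(\sigma_{k+1}-\sigma_k).$$

Then (3) becomes $u_{k+1}-u_k=c_k(r^{(k)}-g^{(k)})$. By (5),

$$P_k=P(t_k)+O(h),\qquad\sigma_k=S(t_k)+O(h),\qquad m_k=m(\sigma_k)+O(h),$$

$$m_k-m_{k-1}=m'(\sigma_k)(\sigma_k-\sigma_{k-1})+O(h^2)\qquad(k\ge1).$$

Let $e_k\ge0$ be the right side minus the left side of (4) at $x=x^{(k)}$. Then (4) says that

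$$f(x)\ge f_k-e_k+\langle g^{(k)},x-x^{(k)}\rangle\qquad\text{for all }x.$$

Completing the square in the definition of $e_k$ gives the identity

$$\tfrac12\|u_{k+1}\|^2+m_kf_{k+1}+m_ke_k=\tfrac12\|u_k+c_kr^{(k)}\|^2+m_kf_k+m_k\Lambda h^2P_k^2\|u_k\|^2.$$

Set $m_{-1}=m_0$ and $H_k=\frac12\|u_k\|^2+m_{k-1}f_k$. Then $H_0=E^{(0)}+O(h)$ and

$$H_{k+1}+m_ke_k=H_k+(m_k-m_{k-1})f_k+c_k\langle r^{(k)},u_k\rangle+O(h^2)\bigl(H_k+\|r^{(k)}\|^2\bigr).$$

Since $\|r^{(k)}\|^2=O(\max_{j\le k}H_j)$, Gronwall's inequality gives

$$\max_kH_k+\sum_ke_k=O(1). \tag{A7}$$

Let $y$ and $V$ be the piecewise linear functions with $y(\sigma_k)=x^{(k)}$ and $V(\sigma_k)=f_k$. Define $r$ by $r(S(t))=\mathcal R[x_h](t)$. Extend all three as constants to the right. The functions $y'$, $V$ and $r$ are bounded, and $r$ is Lipschitz. Summing the recursion for $H_k$ and replacing sums by integrals, we obtain

$$H_k\le B(\sigma_k)+O(h),\qquad B(\sigma):=E^{(0)}+\int_0^\sigma\bigl(m'V+m\langle r,y'\rangle\bigr). \tag{A8}$$

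No regularity of $f_k$ or $u_k$ in $k$ is needed here. Their coefficients in the sum and in the integral differ by $O(h^2)$ at interior indices, and by $O(h)$ at the ends.

### A.3 Time-shifted copies

Fix $C^\infty$ probability densities $\kappa_0$, even and supported in $[-1,1]$, and $\chi_0$, supported in $[1,2]$. Put

$$\kappa(\rho)=\delta^{-2}\kappa_0(\rho/\delta^2),\qquad\chi(\tau)=\delta^{-1}\chi_0(\tau/\delta),\qquad\tilde y=\kappa*y.$$

Since $h/\delta^2=\delta$, comparison with an integral gives

$$\sum_kc_k\kappa(\rho-\sigma_k)=m(\rho)+O(\delta)\qquad(\delta\le\rho\le\bar S-\delta).$$

Let $\vartheta=1-C_1\delta$. For $\sigma\in[0,\bar S]$ and $\tau\in[\delta,2\delta]$, define

$$w_k=w_k(\sigma,\tau)=\frac{\vartheta^2c_k\,\kappa(\vartheta\sigma+\tau-\sigma_k)}{m(\sigma)}.$$

Monotonicity gives $m(\vartheta\sigma+\tau)\le m(\sigma+2\delta)$, whatever the value of $C_1$. We can therefore fix $C_1$ so large that $\vartheta\sigma+\tau\in[\delta,\bar S-\delta]$ and

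$$1-O(\delta)\le\sum_kw_k\le1. \tag{A9}$$

The copies, their forces and their supporting planes are

$$Y_\tau(\sigma)=\tilde y(\vartheta\sigma+\tau),\qquad G_\tau=\mathcal R[Y_\tau]-Y_\tau''/m,$$

$$\ell_{\sigma,\tau}(x)=\sum_kw_k\Bigl(f_k-\frac{e_k}\delta+\langle g^{(k)},x-x^{(k)}\rangle\Bigr).$$

We have $Y_\tau(S(t))=x_h(t)+O(\delta)$ and $Y_\tau''=m\sum_kw_k(r^{(k)}-g^{(k)})$. Hence $G_\tau=\nabla\ell_{\sigma,\tau}+O(\delta)$, with no error when $\mathcal R=0$.

**Lower bounds for $f$.** Evaluate the affine minorant from Sect. A.2 at $x^{(k)}+\delta(x-x^{(k)})$, and bound $f$ there by strong convexity. This gives

$$f(x)\ge f_k-\frac{e_k}\delta+\langle g^{(k)},x-x^{(k)}\rangle+(1-\delta)\frac\mu2\|x-x^{(k)}\|^2.$$

Sum with the weights $w_k$. By (A9) and $f\ge0$, we obtain $\ell_{\sigma,\tau}\le f$. Since $\|x^{(k)}-Y_\tau\|=O(\delta^2)$ whenever $w_k>0$, we also obtain

$$\ell_{\sigma,\tau}(Y_\tau)+\langle G_\tau,x-Y_\tau\rangle+\frac\mu2\|x-Y_\tau\|^2\le f(x)+O(\delta)\bigl(1+\|x-Y_\tau\|^2\bigr).$$

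In Theorem 1 the error term is absent. In Theorem 2 we have $\|Y_\tau-x^\star\|=O(1)$. Put $f^\delta=f+C_2\delta\|\cdot-x^\star\|^2$, with $C_2=0$ in the first case and $C_2$ large in the second. In both cases,

$$\ell_{\sigma,\tau}(Y_\tau)+\langle G_\tau,x-Y_\tau\rangle+\frac\mu2\|x-Y_\tau\|^2\le f^\delta(x)+O(\delta)\qquad\text{for all }x. \tag{A10}$$

**Averaged energy.** For fixed $\sigma$, write $\chi_\sigma(\rho)=\chi(\rho-\vartheta\sigma)$ and $\mathsf A[\psi]=\int\chi_\sigma\psi$. Let $N_k$ be the piecewise linear hat function at $\sigma_k$. The three numbers

$$\int_{\sigma_{k-1}}^{\sigma_k}\chi_\sigma,\qquad\int\chi_\sigma N_k,\qquad\frac{c_k(\kappa*\chi_\sigma)(\sigma_k)}{m(\sigma)}$$

all equal $(\sigma_k-\sigma_{k-1})\chi_\sigma(\sigma_k)+O(h)$. They vanish except for $O(\delta/h)$ indices, at which $\sigma_k=\sigma+O(\delta)$. As weights for a bounded sequence, they can thus be interchanged with error $O(\delta)$. Averaging (A8) gives

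$$\tfrac12\mathsf A[\|y'\|^2]+m(\sigma)\mathsf A[V]\le B(\sigma)+O(\delta). \tag{A11}$$

**Averaged gap.** Put $U=\mathsf A[\|y'\|^2-\|\tilde y'\|^2]$. We claim that

$$m(\sigma)\Bigl(\mathsf A[V]-\int\chi(\tau)\,\ell_{\sigma,\tau}(Y_\tau(\sigma))\,d\tau\Bigr)=U+O(\delta). \tag{A12}$$

Insert the definition of $\ell_{\sigma,\tau}$ into $m(\sigma)\int\chi\,\ell_{\sigma,\tau}(Y_\tau)\,d\tau$. By the comparison of weights above, the terms $f_k$ contribute $m(\sigma)\mathsf A[V]+O(\delta)$. By (A7), the terms $e_k/\delta$ contribute $O(h/\delta^2)=O(\delta)$. The remaining contribution is

$$\vartheta^2\int\chi_\sigma(\rho)\sum_kc_k\kappa(\rho-\sigma_k)\langle g^{(k)},\tilde y(\rho)-x^{(k)}\rangle\,d\rho.$$

Replacing $g^{(k)}$ by $g^{(k)}-r^{(k)}$ changes it by $O(\delta^2)$. The measure $y''$ has mass $c_k(r^{(k)}-g^{(k)})$ at $\sigma_k$. After the replacement, the inner sum is therefore

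$$\kappa*\langle y'',y\rangle-\langle\tilde y'',\tilde y\rangle=\tfrac12Q''+\|\tilde y'\|^2-\kappa*\|y'\|^2,\qquad Q:=\kappa*\|y\|^2-\|\tilde y\|^2.$$

The function $Q$ is the variance of a Lipschitz curve over a window of length $2\delta^2$, so $Q=O(\delta^4)$. Two integrations by parts give $\int\chi_\sigma Q''=O(\delta^2)$. Also, $\|\kappa*\chi-\chi\|_{L^1}=O(\delta)$. The remaining contribution is thus $-U+O(\delta)$, which proves (A12).

We do not need $U$ to be small. The same quantity reappears below in the squared speed of the hidden oscillation, where it compensates for the gap.

### A.4 Completion of the proofs

Choose finitely many nodes $\tau_j\in[\delta,2\delta]$ and weights $\pi_j>0$ with sum one. By uniform continuity, we can arrange that they integrate each of

$$(\kappa*V)(\vartheta\sigma+\tau),\qquad\|Y_\tau'(\sigma)\|^2,\qquad\ell_{\sigma,\tau}(Y_\tau(\sigma))$$

against $\chi(\tau)\,d\tau$ with error at most $\delta$, uniformly in $\sigma$. On the corresponding product of copies of $\mathbb R^d$, use the inner product $\sum_j\pi_j\langle\eta_j,\hat\eta_j\rangle$. Define

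$$\varphi(\eta)=\sum_j\pi_jf^\delta(\eta_j),\qquad Y=(Y_{\tau_j})_j,\qquad G=(G_{\tau_j})_j.$$

Identify $\mathbb R^d$ isometrically with the diagonal. By Jensen's inequality, $\varphi$ is a convex extension of $f^\delta$. It is $\mu$-strongly convex, and it is smooth when $f$ is.

Jensen's inequality also gives $f(\tilde y)\le\kappa*V$. We can therefore fix $C_3$ so that the $C^\infty$ function

$$\Phi(\sigma)=\mathsf A[V]+C_3\delta$$

satisfies $\varphi(Y)\le\Phi-\delta$. This is the first inequality in (A3), with $\nu=\delta$.

For a constant $C_4$ still to be chosen, define

$$H(\sigma)=E^{(0)}+C_4\delta+\int_0^\sigma\bigl(m'\Phi+m\langle\mathcal R[Y],Y'\rangle\bigr),\qquad\Theta=2H-2m\Phi-\|Y'\|^2.$$

If $\psi$ is bounded, $v$ is bounded and Lipschitz, and $\tau=O(\delta)$, a change of variables shows that

$$\int_0^\sigma v(s)\psi(\vartheta s+\tau)\,ds=\int_0^\sigma v\psi+O(\delta).$$

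Apply this to $(v,\psi)=(m',V)$ and $(mr,y')$, and use $\mathcal R[Y_\tau]=r+O(\delta)$. We obtain

$$H=B+C_4\delta+O(\delta), \tag{A13}$$

with an implicit constant independent of $C_4$.

Since $\|Y'\|^2=\mathsf A[\|\tilde y'\|^2]+O(\delta)$, estimates (A11) and (A13) give $\Theta\ge U+2C_4\delta-O(\delta)$. By (A12),

$$\frac\Theta m\ge\Phi-\sum_j\pi_j\ell_{\sigma,\tau_j}(Y_{\tau_j})+\frac{2C_4\delta}m-O(\delta). \tag{A14}$$

The difference of the first two terms on the right is at least $\Phi-\varphi(Y)>0$. Fix $C_4$ so large that $\Theta>0$ and that (A14), combined with the weighted sum of (A10), gives

$$\Phi+\langle G,\eta-Y\rangle+\frac\mu2\|\eta-Y\|^2\le\varphi(\eta)+\frac\Theta m-\delta\qquad\text{for all }\eta.$$

Put $\theta(\sigma)=\int_0^\sigma\sqrt\Theta$. The last display is then the second inequality in (A3). Differentiating $\Theta$ and using $Y''=m(\mathcal R[Y]-G)$ gives

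$$\theta'\theta''=m\langle\mathcal R[Y],Y'\rangle-m\Phi'-\langle Y'',Y'\rangle=m\bigl(\langle G,Y'\rangle-\Phi'\bigr).$$

Thus (A2) holds, and $G,\Phi',\theta''$ are Lipschitz.

Apply Lemma 1, with $\varepsilon\le\delta$ so small that $|F(Z)-\Phi|\le\delta$, and put $X(t)=Z(S(t))$. A convex extension of $\varphi$ is a convex extension of $f^\delta$, and $X$ solves (2).

Item 1 follows from $Y_\tau(S(t))=x_h(t)+O(\delta)$ and $\|\xi\|\le\delta$. Item 3 holds with $\bar f(t)=\mathsf A[V]$ at $\sigma=S(t)$, since we may assume $C_3\ge1$. Item 4 is the last part of Lemma 1. Finally,

$$\mathcal E(t)=F(Z)+\frac{\|Y'\|^2+\theta'^2}{2m}=\frac{H(S(t))}{m(S(t))}+O(\delta).$$

At $t=0$ this equals $E^{(0)}+O(\delta)$. Since $E^{(k)}=H_k/m(\sigma_k)+O(h)$, estimates (A8) and (A13) give $E^{(k)}\le\mathcal E(t_k)+O(\delta)$. This is item 2. Undoing the normalization completes both proofs. ∎
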